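\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newcommand{\GEM}{\mathsf{GEM}}
\newcommand{\dbeta}{\mathsf{beta}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\da}{\downarrow}
\newcommand{\icx}{\le_{\mathrm{icx}}}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\begin{document}

\title{Maxima of samples in size-biased and in ranked order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Number the atoms of a discrete probability distribution in size-biased order and in decreasing order, and let $M_n$ and $M_n^\da$ be the corresponding maxima of a sample of size $n$. We show that $M_n$ is dominated by $\frac\pi2M_n^\da$ in the increasing convex order, for every distribution and every $n$. The comparison of means for $n=1$ is the inequality of Chung, Hajela and Seymour for the move-to-front rule. For $0<r\le1$ we also prove $\BE M_n^r\le 1+C_r\BE(M_n^\da)^r$ with an explicit $C_r$ that does not depend on $n$. The constants $\pi/2$ and $C_r$ are best possible for each $n$, and are approached by two-parameter GEM distributions.
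\end{abstract}

\section{Introduction}

Suppose that $n$ individuals are drawn independently from a population divided into finitely or countably many species. To speak of the maximum of this sample one has to number the species, and there are two standard ways to do so using only their frequencies. In the \textit{ranked order} the frequencies decrease, and the maximum $M_n^\da$ is the rank of the rarest species in the sample. In the \textit{size-biased order} the species are numbered as they are discovered by a second, independent observer. The maximum $M_n$ is then the number of species which this observer has found by the time he has seen all the species of the sample.

This description of $M_n$ is due to Pitman and Yakubovich \cite{PYmax}, see also \cite[Prop.~3.1]{PYgaps}. They proved that for $\GEM(\theta)$ frequencies $M_n-1$ is distributed as a sum of $n$ independent geometric variables, and that for $\GEM(\alpha,\theta)$ frequencies with $0<\alpha<1$ the variable $n^{-\alpha/(1-\alpha)}M_n$ has a limit law. But the description makes sense for any population. An observer who knew the frequencies, and went through the species in ranked order, would stop after $M_n^\da$ of them. How much larger can $M_n$ be, and which populations are the worst? The following answer is proved in Section~\ref{sec:icx}, except for its last sentence, which is proved in Section~\ref{sec:GEM}.

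\begin{thm}\label{thm:icx}
For every discrete probability distribution, fixed or random, every $n\in\BN$ and every non-decreasing convex function $\varphi\colon[0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:main}
\BE\varphi(M_n^\da)\le\BE\varphi(M_n)\le\BE\varphi\bigl(\tfrac\pi2M_n^\da\bigr).
\end{equation}
There is no $n$ for which $\pi/2$ can be replaced by a smaller constant, even if $\varphi(x)=x$.
\end{thm}

In particular, the ratio of the $L^r$ norms of the two maxima lies between $1$ and $\pi/2$ for all $r\ge1$, whenever these norms are finite.

The theorem gives no upper bound when $M_n^\da$ has infinite mean, as happens for $\GEM(\alpha,\theta)$ with $\alpha\ge1/2$. To cover heavier tails we show in Section~\ref{sec:moments} that $\BE M_n^r\le1+C_r\BE(M_n^\da)^r$ for all distributions, all $n$ and $0<r\le1$, where
\begin{equation}\label{eq:C}
C_r=\frac{r}{1+r}\,\Gamma\Bigl(\frac{r}{1+r}\Bigr)^{1+r},\qquad C_1=\frac\pi2 .
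\end{equation}
In Section~\ref{sec:GEM} we find that the $\GEM$ family is asymptotically extremal in all these inequalities. For fixed $n$ and $\theta>-1/(1+r)$, the ratio of the $r$-th moments tends to $C_r$ as $\alpha$ increases to $1/(1+r)$.

For $n=1$ the problem has a long history, because $M_1$ is the stationary search cost of a list maintained by the move-to-front rule, see \cite{Donnelly,FillHolst}. In that language $M_n$ is the depth of one pass through the stationary list which retrieves a batch of $n$ requests. Burville and Kingman \cite{BK} bounded $\BE M_1/\BE M_1^\da$ by $2$. Gonnet, Munro and Suwanda \cite{GMS} showed that this ratio can approach $\pi/2$, and Chung, Hajela and Seymour \cite{CHS} deduced from Hilbert's inequality that it never exceeds $\pi/2$. Thus their theorem is the case $n=1$, $\varphi(x)=x$ of \eqref{eq:main}. It does not give the other cases, since the mean of one observation does not control the mean of a maximum with the same constant. The paging theorem of Sleator and Tarjan \cite{ST} does control tails. It gives $\BP[M_1>k]\le\frac{k}{k-b}\BP[M_1^\da>b]$ for integers $0\le b<k$, which leads to \eqref{eq:main} with $4$ in place of $\pi/2$.

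The constant \eqref{eq:C} was found by Jelenkovi\'c \cite{Jel} as the limit of $\BP[M_1>k]/\BP[M_1^\da>k]$ for frequencies asymptotically proportional to $j^{-1-r}$. Moments of $M_1$ for frequencies derived from a stable subordinator were studied by Kingman \cite{Kingman} and by Leisen, Lijoi and Paroissin \cite{LLP}. Recent work on related comparisons includes that of Long \cite{Long}, who orders the laws of $M_1$ for different frequency vectors, and of Coester \cite{Coester}, who compares the mean cost of the transposition rule with $\BE M_1^\da$. We have not found in the literature a sharp universal bound for convex costs, or for samples of size $n\ge2$.

We write $x_+=\max\{x,0\}$, $x\wedge y=\min\{x,y\}$ and $(a)_k=\Gamma(a+k)/\Gamma(a)$. For non-negative random variables, $\xi\icx\eta$ means that $\BE\varphi(\xi)\le\BE\varphi(\eta)$ for all $\varphi$ as in Theorem~\ref{thm:icx}, infinite values being allowed. Each such $\varphi$ is a constant plus a mixture of the functions $(x-a)_+$ with $a\ge0$, so it is enough to test these.

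\section{The two orders}\label{sec:orders}

Let $p_1\ge p_2\ge\cdots$ be a finite or infinite sequence of positive numbers with sum $1$. We identify each species with its rank $j$. The inequalities to be proved survive mixing, so we take the frequencies to be non-random until Section~\ref{sec:GEM}.

If the second observer samples at the times of a Poisson process of rate $1$, as in \cite{FillHolst}, then the times $T_j$ at which he discovers the species are independent, and $T_j$ is exponential with rate $p_j$. The position of species $j$ in the size-biased order is
\[
\sigma(j)=\#\{i:T_i\le T_j\}.
\]
Let $J_1,J_2,\dots$ be independent with distribution $(p_j)$, and independent of $(T_j)$. Then
\[
M_n^\da=\max\{J_1,\dots,J_n\},\qquad M_n=\max\{X_1,\dots,X_n\},\qquad\text{where }X_i=\sigma(J_i).
\]
We abbreviate $J=J_1$ and $X=X_1$. The total frequencies which remain after $k$ species in the two orders are
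\[
R_k=\sum_{j:\,\sigma(j)>k}p_j\ \ge\ R_k^\da=\sum_{j>k}p_j ,
\]
and
\begin{equation}\label{eq:tails}
\BP[M_n>k]=1-\BE(1-R_k)^n,\qquad \BP[M_n^\da>k]=1-\BE(1-R_k^\da)^n .
\end{equation}
Hence $M_n$ is stochastically larger than $M_n^\da$, which is the first inequality in \eqref{eq:main}.

For the upper bounds we may suppose that there are finitely many species. Indeed, let $\sigma_m(j)=\#\{i\le m:T_i\le T_j\}$ for $j\le m$. This is a size-biased order for the normalized vector $(p_1,\dots,p_m)$, and given $M_n^\da\le m$ the variables $J_1,\dots,J_n$ are a sample from that vector. Since $\sigma_m(j)\uparrow\sigma(j)$, the bounds pass to the limit $m\to\infty$ by monotone convergence.

The passage from one observation to $n$ observations rests on two standard facts about stochastic orders \cite{SS}, which we combine in a lemma.

\begin{lemma}\label{lem:max}
Let $\xi_1,\dots,\xi_n\ge0$ be conditionally independent and identically distributed, and let $\eta_1,\dots,\eta_n\ge0$ be independent and identically distributed. If $\xi_1\icx\eta_1$, then $\max_i\xi_i\icx\max_i\eta_i$.
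\end{lemma}

\begin{proof}
If $F$ is the conditional distribution function of $\xi_1$, then $\BE F(x)^n\ge(\BE F(x))^n$. So $\max_i\xi_i$ is stochastically smaller than the maximum of $n$ independent copies of $\xi_1$. These copies can be replaced one at a time by independent copies of $\eta_1$, because $x\mapsto\varphi(\max\{x,z\})$ is non-decreasing and convex for each $z$.
\end{proof}

\section{Maxima in the increasing convex order}\label{sec:icx}

In this section there are finitely many species, and
\[
c=\frac\pi2,\qquad \delta=c-1=0.5707\ldots,\qquad \kappa=\frac{4-\pi}{12}=0.0715\ldots
\]
By Lemma~\ref{lem:max} we have to compare $\BE(X-a)_+$ with $\BE(cJ-a)_+$. We use two estimates. The first is effective when $ap_1$ is small, and the second when it is large.

The first estimate adds a remainder term to the inequality of \cite{CHS}. The reduction to an integral operator is taken from that paper. The remainder comes from the fact that the operator acts on a bounded interval.

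\begin{lemma}\label{lem:mean}
$\BE X\le c\,\BE J-\delta/2-\kappa/p_1$.
\end{lemma}

\begin{proof}
Since $\BP[T_i<T_j]=p_i/(p_i+p_j)$ for $i\ne j$,
\[
\BE X=\frac12+\sum_{i,j}\frac{p_ip_j}{p_i+p_j},\qquad
\BE J=\frac12+\frac12\sum_{i,j}p_i\wedge p_j .
\]
Put $f(x)=\#\{j:p_j>p_1x\}$ for $0<x<1$, and
\[
K(x,y)=\frac{\partial^2}{\partial x\,\partial y}\,\frac{xy}{x+y}=\frac{2xy}{(x+y)^3}.
\]
Then $\int_0^1f=1/p_1$ and $c\,\BE J-\BE X=\delta/2+p_1Q$, where
\[
Q=\frac\pi4\int_0^1f(x)^2dx-\int_0^1\!\!\int_0^1K(x,y)f(x)f(y)\,dx\,dy .
\]
So it suffices to show that $Q\ge\kappa\bigl(\int_0^1f\bigr)^2$. We apply Schur's test with the positive function $h(x)=x^{-1/2}-\frac12$ on $(0,1)$. We have
\[
\int_0^\infty K(x,y)\frac{dy}{\sqrt y}=\frac{\pi}{4\sqrt x},\qquad
\int_0^1K(x,y)\,dy=\frac1{(1+x)^2},
\]
and the substitution $y=(1+x)z-x$ gives
\[
\int_1^\infty K(x,y)\frac{dy}{\sqrt y}=\frac{x\,v(x)}{(1+x)^2},\qquad
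v(x)=\int_1^\infty\frac{2\sqrt{(1+x)z-x}}{z^3}\,dz .
\]
The function $v$ is concave and $v(0)=4/3$. Also $v(1)=\pi/2$, because the measure $K(1,y)y^{-1/2}dy$ has mass $\pi/4$ and is invariant under $y\mapsto1/y$. Hence $v(x)\ge1+x/2$ on $[0,1]$, and
\[
\int_0^1K(x,y)h(y)\,dy=\frac{\pi}{4\sqrt x}-\frac{x\,v(x)+\frac12}{(1+x)^2}
\le\frac{\pi}{4\sqrt x}-\frac12=\frac\pi4h(x)-\frac{4-\pi}{8}.
\]
Now use the symmetry of $K$, the bound $2f(x)f(y)\le f(x)^2h(y)/h(x)+f(y)^2h(x)/h(y)$, and then the Cauchy--Schwarz inequality with $\int_0^1h=3/2$. This gives
\[
Q\ge\frac{4-\pi}{8}\int_0^1\frac{f^2}{h}\ge\frac{4-\pi}{12}\Bigl(\int_0^1f\Bigr)^2. \qedhere
\]
\end{proof}

The second estimate removes the most frequent species. Suppose there are at least two species. For $j\ge2$ let $\sigma'(j)=\#\{i\ge2:T_i\le T_j\}$, and put
\begin{equation}\label{eq:F}
R'_k=\sum_{j\ge2:\,\sigma'(j)>k}p_j,\qquad
F(s)=\sum_{j\ge2}p_j\,\BE(\sigma'(j)-s)_+=\int_s^\infty\BE R'_{\lfloor x\rfloor}\,dx,\qquad s\ge0 .
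\end{equation}

\begin{lemma}\label{lem:remove}
Let $a\ge c$, and write $a-1=k+\lambda$ with $k$ an integer and $0\le\lambda<1$. Then
\[
\BE(X-a)_+\le F(a-c)+\bigl((1-p_1)^k(1-\lambda p_1)-\delta\bigr)\,\BE R'_k .
\]
\end{lemma}

\begin{proof}
Let $s=a-1$, and let $N=\sigma(1)-1$ be the number of species discovered before species $1$. Since $\sigma(j)\le\sigma'(j)+1$ for $j\ge2$,
\begin{equation}\label{eq:split}
\BE(X-a)_+\le F(s)+p_1\BE(N-s)_+ .
\end{equation}
The sequence $R'_l$ is non-increasing and $s-\delta=a-c$, so \eqref{eq:F} gives
\begin{equation}\label{eq:gain}
F(s)\le F(a-c)-\delta\,\BE R'_k .
\end{equation}
Given $\sigma'$, the successive waiting times for the discoveries of species other than $1$ are independent exponential variables with rates $R'_0,R'_1,\dots$, and they are independent of $T_1$. As $R_i'\le1-p_1$, it follows that
\[
w_l:=\BP[N\ge l\mid\sigma']=\prod_{i=0}^{l-1}\frac{R'_i}{R'_i+p_1}\le(1-p_1)^l .
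\]
The product formula also shows that $p_1w_{l+1}=R'_l(w_l-w_{l+1})\le R'_k(w_l-w_{l+1})$ for $l\ge k$. Therefore
\begin{align*}
p_1\BE[(N-s)_+\mid\sigma']&=(1-\lambda)p_1w_{k+1}+\sum_{l>k}p_1w_{l+1}\\
&\le R'_k\bigl((1-\lambda)w_k+\lambda w_{k+1}\bigr)\le R'_k(1-p_1)^k(1-\lambda p_1).
\end{align*}
Insert this and \eqref{eq:gain} into \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:icx}]
The $X_i$ are independent and identically distributed given $\sigma$. So by Lemma~\ref{lem:max} it is enough to prove that
\begin{equation}\label{eq:goal}
\Delta(a):=\BE(cJ-a)_+-\BE(X-a)_+\ge0,\qquad a\ge0 .
\end{equation}
We use induction on the number of species. For one species $X=J=1$ and there is nothing to prove. In general $\Delta$ is concave between consecutive multiples of $c$, so we may assume that $a=cb$ for an integer $b\ge0$. The case $b=0$ follows from Lemma~\ref{lem:mean}. Let $b\ge1$.

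Since $X$ is stochastically larger than $J$, we have $\BE(X-a)_+\le\BE X-\BE(J\wedge a)$. Lemma~\ref{lem:mean} and the bound $p_j\le p_1$ then give
\begin{equation}\label{eq:flat}
\Delta(a)\ge\frac\delta2+\frac\kappa{p_1}-p_1B,\qquad
B=\sum_{j=1}^\infty\bigl((cj)\wedge a-j\wedge a\bigr)=\frac{\delta b(b+1)}2+\sum_{l=1}^\infty(\delta b-l)_+ .
\end{equation}

\smallskip\noindent\textit{The case $b=1$.} Here $B=\delta$, so \eqref{eq:flat} proves \eqref{eq:goal} if $p_1\le1/2$. If $p_1>1/2$, apply Lemma~\ref{lem:mean} to the frequencies $p_j/(1-p_1)$, $j\ge2$, to get
\[
F(0)\le\BE(cJ-c)_+-\tfrac\delta2(1-p_1).
\]
In Lemma~\ref{lem:remove} we have $k=0$, $\lambda=\delta$ and $R'_0=1-p_1$. Hence
\[
\Delta(c)\ge(1-p_1)\bigl(\tfrac32\delta+\delta p_1-1\bigr)\ge(1-p_1)(2\delta-1)\ge0 .
\]

\smallskip\noindent\textit{The case $b\ge2$ and $p_1(a-1)\ge\delta$.} The induction hypothesis for the frequencies $p_j/(1-p_1)$, $j\ge2$, gives
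\[
F(a-c)\le\sum_{j\ge2}p_j\bigl(c(j-1)-(a-c)\bigr)_+=\BE(cJ-a)_+ .
\]
So \eqref{eq:goal} follows from Lemma~\ref{lem:remove}, because
\[
(1-p_1)^k(1-\lambda p_1)\le\re^{-p_1(a-1)}\le\re^{-\delta}<0.566<\delta .
\]

\smallskip\noindent\textit{The case $b\ge2$ and $p_1(a-1)<\delta$.} Now $ap_1<\delta+p_1$ and $p_1<\delta/(\pi-1)<0.27$. For $x\ge0$ and $m=\lfloor x\rfloor$,
\[
\sum_{l\ge1}(x-l)_+=m\bigl(x-\tfrac12\bigr)-\tfrac12m^2\le\tfrac12\bigl(x-\tfrac12\bigr)^2 .
\]
Taking $x=\delta b$ we obtain $B\le\delta a^2/(2c)+1/8$, where $\delta/(2c)<0.182$. By \eqref{eq:flat},
\begin{align*}
p_1\Delta(a)&\ge0.071+0.285\,p_1-0.125\,p_1^2-0.182\,(0.571+p_1)^2\\
&\ge0.011+0.077\,p_1-0.31\,p_1^2 .
\end{align*}
The last polynomial is concave and is positive at $0$ and at $0.27$. This completes the induction.
\end{proof}

\begin{remark*}
Nothing similar holds uniformly in $n$ for the minimum. Take one species of frequency $1/m$, let $m^4$ rare species share the rest equally, and let $n=m^2$. Then $\BE\min_iJ_i\le1+m^4(1-1/m)^{n}\to1$ as $m\to\infty$. On the other hand, with probability bounded away from zero the first $m$ species in size-biased order are all rare and all absent from the sample. So $\BE\min_iX_i\to\infty$.
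\end{remark*}

\section{Moments of the maximum for $0<r\le1$}\label{sec:moments}

The gain \eqref{eq:gain} came from shifting a function whose slope does not decay at infinity. It is lost for the function $x^r$ with $r<1$, and we argue differently.

\begin{thm}\label{thm:moments}
Let $0<r\le1$, and let $C_r$ be given by \eqref{eq:C}. For every discrete probability distribution, fixed or random, and every $n\in\BN$,
\[
\BE M_n^r\le1+C_r\,\BE(M_n^\da)^r .
\]
\end{thm}

Again we assume that there are finitely many species. In this section
\[
q=1+r,\qquad\alpha=\frac1q,\qquad\varepsilon=1-\alpha=\alpha r\in\bigl(0,\tfrac12\bigr],\qquad
c_r=C_r^{1/r}=\frac{\Gamma(1+\varepsilon)^{1/\varepsilon}}{\varepsilon}.
\]
Let $\nu(y)=\#\{j:p_j>y\}$. The expected numbers of species seen by time $t$ at least once and at least twice are
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi(t)&=\sum_j(1-\re^{-p_jt})=\int_0^\infty\re^{-y}\nu(y/t)\,dy,\\
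\Theta(t)&=\Phi(t)-t\Phi'(t)=\int_0^\infty y\,\re^{-y}\nu(y/t)\,dy .
\end{aligned}
\end{equation}
The discovery time $\tau=T_J$ of a sampled species satisfies $\BP[\tau>t]=\Phi'(t)$. The variable $\Phi(\tau)$ is the familiar fluid approximation of $X$, see \cite{Jel,HH}. In order to use Lemma~\ref{lem:max} we need to bound $\Phi(\tau)^r$ in the increasing convex order, and we begin with an estimate of its upper tail. Let
\[
G(y)=\frac1{\Gamma(1+\varepsilon)}\int_y^\infty z^\varepsilon\re^{-z}dz .
\]

\begin{lemma}\label{lem:tail}
For every $t_0>0$,
\[
\BE\bigl(\Phi(\tau)^r-\Phi(t_0)^r\bigr)_+\le\alpha C_r\int_0^\infty\nu(y)^qG(t_0y)\,dy-\alpha(1+2\varepsilon)\frac{\Phi(t_0)^q}{t_0}.
\]
\end{lemma}

\begin{proof}
We first check that
\begin{equation}\label{eq:elem}
x^q-1-q(x-1)\ge r^2(x-1)^2,\qquad0\le x\le1+1/r=1/\varepsilon .
\end{equation}
By Taylor's formula the left side is $(x-1)^2$ times
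\[
qr\int_0^1(1-u)\bigl(1+u(x-1)\bigr)^{r-1}du
\ge\frac{qr}2\Bigl(1+\frac1{3r}\Bigr)^{r-1}\ge\frac{qr}{2}\cdot\frac{3r}{1+2r}\ge r^2 .
\]
The first step uses $x-1\le1/r$ and Jensen's inequality for the density $2(1-u)$. The second uses $(1+z)^{1-r}\le1+(1-r)z$, and the third uses $r\le1$.

Put $\rho=t\Phi'(t)/\Phi(t)\in[0,1]$ and $x=(1-\rho)/\varepsilon=\Theta(t)/(\varepsilon\Phi(t))$. Then $x-1=(\alpha-\rho)/\varepsilon$, and \eqref{eq:elem} rearranges to
\[
\rho^2\le\alpha^2x^q+\alpha\Bigl(2+\frac1\varepsilon\Bigr)(\rho-\alpha).
\]
Multiply by $r\Phi^q/t^2$ and note that $(\Phi^q/t)'=\Phi^q(\rho-\alpha)/(\alpha t^2)$. The result is
\begin{equation}\label{eq:pointwise}
r\Phi^{r-1}(\Phi')^2\le\alpha\varepsilon^{-r}\,\frac{\Theta^q}{t^2}+\alpha(1+2\varepsilon)\Bigl(\frac{\Phi^q}{t}\Bigr)'.
\end{equation}
The left side equals $(\Phi^r)'(t)\,\BP[\tau>t]$, so its integral over $t>t_0$ is the expectation in the lemma. Next write $\Theta(t)=\int_0^\infty y^\alpha\nu(y/t)\,y^\varepsilon\re^{-y}dy$. H\"older's inequality for the measure $y^\varepsilon\re^{-y}dy$, followed by the substitution $y=tz$, gives
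\[
\frac{\Theta(t)^q}{t^2}\le\Gamma(1+\varepsilon)^r\int_0^\infty\nu(z)^q\,z^{1+\varepsilon}t^\varepsilon\re^{-tz}dz .
\]
Hence
\[
\int_{t_0}^\infty\frac{\Theta(t)^q}{t^2}\,dt\le\Gamma(1+\varepsilon)^q\int_0^\infty\nu(z)^qG(t_0z)\,dz .
\]
Since $\varepsilon^{-r}\Gamma(1+\varepsilon)^q=C_r$ and $\Phi$ is bounded, integrating \eqref{eq:pointwise} proves the lemma.
\end{proof}

We shall need this estimate only at $t_0=0$, where it is a comparison of means, and at the points where the two tails being compared cross.

\begin{lemma}\label{lem:fluid}
$\Phi(\tau)^r\icx C_rJ^r$.
\end{lemma}

\begin{proof}
We prove this with $J$ replaced by the smaller variable $Z=J-U$, where $U$ is uniform on $[0,1]$ and independent of $J$. The density of $Z$ at $x>0$ is $p_{\lceil x\rceil}$, so
\begin{equation}\label{eq:Z}
\BP[Z>b]=\int_0^\infty(\nu(y)-b)_+dy,\qquad
\BE[Z^r;Z>b]=\alpha\int_0^\infty(\nu(y)^q-b^q)_+dy .
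\end{equation}
We have to show that the function
\[
D(b)=C_r\BE(Z^r-b^r)_+-\BE\bigl(\Phi(\tau)^r-C_rb^r\bigr)_+,\qquad b\ge0,
\]
is non-negative. It is continuous and vanishes for large $b$. Letting $t_0\to0$ in Lemma~\ref{lem:tail} shows that $D(0)\ge0$. Neither $Z$ nor $\Phi(\tau)$ has atoms, so for $b>0$
\[
D'(b)=C_rrb^{r-1}\bigl(\BP[\Phi(\tau)>c_rb]-\BP[Z>b]\bigr).
\]
Suppose that $D$ has a negative minimum at some $b>0$. Then $c_rb<\Phi(\infty)$, so $c_rb=\Phi(t_0)$ for some $t_0>0$, and $D'(b)=0$ means that $\Phi'(t_0)=\BP[Z>b]$. Put
\[
f(y)=\nu(y/t_0)/b,\qquad A=t_0\Phi'(t_0)/b,\qquad H(y)=(1+y)\re^{-y}.
\]
All integrals below are over $(0,\infty)$. By \eqref{eq:Z} and \eqref{eq:Phi},
\[
\int(f-1)_+=A,\qquad\int Hf=\frac{\Phi(t_0)+\Theta(t_0)}{b}=2c_r-A .
\]
Since $\int H=2$, these two equations give
\begin{equation}\label{eq:cross}
\int(f-1)_+(1-H)+\int(1-f)_+H=2(A-c_r+1).
\end{equation}
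On the other hand, Lemma~\ref{lem:tail} and \eqref{eq:Z} give
\begin{equation}\label{eq:Dlower}
\frac{t_0D(b)}{C_rb^q}\ge\alpha\int(f^q-1)_+-A-\alpha\int f^qG+\alpha(1+2\varepsilon)c_r
=I-A-\alpha(1+\varepsilon)+\alpha(1+2\varepsilon)c_r ,
\end{equation}
where we used $\int G=1+\varepsilon$ and put
\[
I=\alpha\int(f^q-1)_+(1-G)+\alpha\int(1-f^q)_+G .
\]
Now $\alpha(f^q-1)_+\ge\frac12(f-1)_+$ and $\alpha(1-f^q)_+\ge\frac12(1-f)_+$, because $\alpha\ge\frac12$ and $q\ge1$. Also $G\le H\le1$, since $G$ and $H$ are the tails of gamma distributions with shapes $1+\varepsilon$ and $2$. Using $(1-f)_+\le1$ and \eqref{eq:cross} we get
\[
I\ge\frac12\int(f-1)_+(1-H)+\frac12\int(1-f)_+H-\frac12\int(H-G)=A-c_r+1-\frac{1-\varepsilon}2 .
\]
On substituting this into \eqref{eq:Dlower} the unknown $A$ cancels, and we are left with
\begin{equation}\label{eq:last}
\frac{t_0D(b)}{C_rb^q}\ge(1-2\varepsilon)\Bigl(\varepsilon c_r-\frac{1+\varepsilon}2\Bigr)
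=(1-2\varepsilon)\Bigl(\Gamma(1+\varepsilon)^{1/\varepsilon}-\frac{1+\varepsilon}2\Bigr).
\end{equation}
The function $\log\Gamma(1+x)-x\log\frac{1+x}2$ vanishes at $0$ and $1$, and on $[0,1]$ its second derivative is $\sum_{k\ge2}(k+x)^{-2}-(1+x)^{-1}<0$. So this function is non-negative there, and the right side of \eqref{eq:last} is non-negative too. This contradicts $D(b)<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Let $S=\{J_1,\dots,J_n\}$ and $\tau_n=\max_{j\in S}T_j$. The variables $T_{J_i}$ are independent and identically distributed given $(T_j)$, so Lemmas~\ref{lem:max} and~\ref{lem:fluid} give
\[
\BE\Phi(\tau_n)^r\le C_r\BE(M_n^\da)^r .
\]
We have $M_n=\#\{j:T_j\le\tau_n\}$. Its conditional mean given $S$ and $(T_j)_{j\in S}$ is
\[
\#S+\sum_{j\notin S}(1-\re^{-p_j\tau_n})=\Phi(\tau_n)+W,\qquad
W=\sum_{j\in S}\re^{-p_j\tau_n}\le-\log\prod_{j\in S}(1-\re^{-p_j\tau_n}).
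\]
Given $S$, the last product is the distribution function of $\tau_n$ evaluated at $\tau_n$. So it is uniform on $[0,1]$, and $\BE W\le1$. Since $x^r$ is concave and subadditive,
\[
\BE M_n^r\le\BE(\Phi(\tau_n)+W)^r\le\BE\Phi(\tau_n)^r+(\BE W)^r\le C_r\BE(M_n^\da)^r+1 . \qedhere
\]
\end{proof}

\section{The two maxima of a $\GEM(\alpha,\theta)$ sample}\label{sec:GEM}

From now on $0<\alpha<1$ and $\theta>-\alpha$ are free parameters, and $(p_j)$ is the decreasing rearrangement of a $\GEM(\alpha,\theta)$ vector. We use two known descriptions of this model. First, the $\GEM$ vector is in size-biased order \cite[Th.~3.2]{CSP}, so $R_k$ is distributed as a product of independent $\dbeta(\theta+i\alpha,1-\alpha)$ variables, $1\le i\le k$. Second, let $\gamma_1<\gamma_2<\cdots$ be the points of a Poisson process of rate $1$ on $(0,\infty)$, and let $\Sigma=\sum_j\gamma_j^{-1/\alpha}$. Then $(p_j)$ has the law of $(\gamma_j^{-1/\alpha}/\Sigma)$ under the probability measure with density $\Sigma^{-\theta}/\BE\Sigma^{-\theta}$, see \cite[Prop.~10 and~14]{PYor}. The variable $\Sigma$ is stable with Laplace exponent $\Gamma(1-\alpha)\lambda^\alpha$, so
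\begin{equation}\label{eq:stable}
\BE\Sigma^{-s}=\frac{\Gamma(1+s/\alpha)}{\Gamma(1+s)\,\Gamma(1-\alpha)^{s/\alpha}},\qquad s>-\alpha .
\end{equation}

\begin{thm}\label{thm:GEM}
Fix $r>0$, $n\in\BN$ and $\theta>-1/(1+r)$. For a $\GEM(\alpha,\theta)$ sample with $\max\{0,-\theta\}<\alpha<1/(1+r)$ both maxima have finite $r$-th moments. As $\alpha\uparrow1/(1+r)$ these moments tend to infinity, and
\[
\frac{\BE M_n^r}{\BE(M_n^\da)^r}\to C_r .
\]
\end{thm}

\begin{proof}
Let $\alpha_0=1/(1+r)$ and fix $\alpha_1$ with $\max\{0,-\theta\}<\alpha_1<\alpha_0$. The asymptotic relations below, as $j$ or $k$ tends to infinity, are uniform in $\alpha\in[\alpha_1,\alpha_0]$. Put
\[
\beta=\frac1\alpha-1,\qquad L(\alpha)=\frac{\Gamma((\theta+1)/\alpha)}{\Gamma(\theta/\alpha+1)}.
\]
The moments of the beta distribution and Stirling's formula give
\[
\BE R_k=\frac{(\theta/\alpha+1)_k}{((\theta+1)/\alpha)_k}\sim L(\alpha)k^{-\beta},\qquad
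\BE R_k^2=\frac{((\theta+1)/\alpha+1)_k}{((\theta+2)/\alpha)_k}\,\BE R_k=O(k^{-2\beta}).
\]
For the ranked frequencies, $\BE(j/\gamma_j)^s=j^s\Gamma(j-s)/\Gamma(j)\to1$ uniformly for bounded $s$. So $(j/\gamma_j)^{1/\alpha}\to1$ in $L^2$, while $\Sigma^{-1-\theta}$ is bounded in $L^2$ by \eqref{eq:stable}. Hence
\[
j^{1/\alpha}\,\BE p_j=\frac{\BE\bigl[(j/\gamma_j)^{1/\alpha}\Sigma^{-1-\theta}\bigr]}{\BE\Sigma^{-\theta}}
\to\frac{\BE\Sigma^{-1-\theta}}{\BE\Sigma^{-\theta}}=\frac{L(\alpha)}{\alpha\,\Gamma(1-\alpha)^{1/\alpha}}.
\]
Since $(1-\alpha)\Gamma(1-\alpha)^{1/\alpha}=C_\beta$, summation over $j>k$ gives $\BE R_k^\da\sim L(\alpha)k^{-\beta}/C_\beta$. Moreover $\BE(R_k^\da)^2\le\BE R_k^2$. From \eqref{eq:tails} and the bounds $nu-n^2u^2\le1-(1-u)^n\le nu$ we conclude that
\[
\BP[M_n>k]\sim nL(\alpha)k^{-\beta},\qquad\BP[M_n^\da>k]\sim nL(\alpha)k^{-\beta}/C_\beta .
\]
Multiply by $(k+1)^r-k^r$ and sum over $k\ge0$. The sums converge when $\beta>r$, that is when $\alpha<\alpha_0$. By uniformity, as $\beta\downarrow r$,
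\[
(\beta-r)\,\BE M_n^r\to rnL(\alpha_0),\qquad(\beta-r)\,\BE(M_n^\da)^r\to rnL(\alpha_0)/C_r . \qedhere
\]
\end{proof}

The case $r=1$ proves the last assertion of Theorem~\ref{thm:icx}. In the same way, for each $n$ the constant $C_r$ in Theorem~\ref{thm:moments} cannot be lowered, whatever number is put in place of the additive term $1$. The theorem also shows that convexity cannot be dropped from \eqref{eq:main} at the price of a larger constant. If for some $n$ the maximum $M_n$ were always stochastically smaller than $\lambda M_n^\da$, then $C_r^{1/r}\le\lambda$ would hold for all $r>0$, whereas $C_r^{1/r}\to\infty$ as $r\to0$.

\begin{remark*}
The same constants appear when $\alpha$ is fixed and $n\to\infty$. If $D_{\alpha,\theta}$ is the $\alpha$-diversity, then almost surely $p_j\sim(D_{\alpha,\theta}/\Gamma(1-\alpha))^{1/\alpha}j^{-1/\alpha}$, see \cite[Lemma~3.11]{CSP}. Hence $R_k^\da\sim\alpha D_{\alpha,\theta}^{1/\alpha}k^{-\beta}/C_\beta$ with $\beta=1/\alpha-1$, and by \eqref{eq:tails}
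\[
\BP\bigl[M_n^\da\le xn^{1/\beta}\bigr]\to\BE\exp\bigl(-\alpha D_{\alpha,\theta}^{1/\alpha}x^{-\beta}/C_\beta\bigr),\qquad x>0.
\]
Comparison with \cite[Th.~3]{PYmax} shows that $n^{-1/\beta}M_n$ and $C_\beta^{1/\beta}n^{-1/\beta}M_n^\da$ have the same limit law. In particular, for $\GEM(\frac12,\theta)$ the two variables $M_n$ and $\frac\pi2M_n^\da$ in \eqref{eq:main}, divided by $n$, have the common limiting distribution function $(x/(x+2))^{\theta+1/2}$ found in \cite{PYmax}.
\end{remark*}

For $r>1$, Theorems~\ref{thm:icx} and~\ref{thm:GEM} place the supremum of $\BE M_n^r/\BE(M_n^\da)^r$ between $C_r$ and $(\pi/2)^r$. We have not determined its value.

\end{document}
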